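\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}

\title{\textbf{The sharp Kato--Rellich constants for one-call reflection splittings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Shehu observed that forward-reflected-backward splitting, applied to two
multiples of the planar quarter-turn, converges for every step size once the
backward operator is three times the forward one. We find the general theorem
behind this. Let $A$ be maximally monotone and let $B$ be monotone with
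$\|Bx-By\|\le L\|x-y\|+\kappa\|Ax-Ay\|$, so that $B$ may be unbounded and
discontinuous. The method converges weakly on every such problem with a
solution if and only if $\kappa<1/3$ and
$\lambda<\sqrt{(1+\kappa)(1-3\kappa)}/(2L)$. The case $\kappa=0$ is the
Malitsky--Tam theorem together with its sharpness. With a relaxation parameter
$\tau\in(0,1]$, the exact condition is
$2\sqrt{\lambda^2L^2+\kappa^2}+\tau(1+\kappa)<2$. A one-call method therefore
covers the whole Kato--Rellich range $\kappa<1$. At $\kappa=1$, no
deterministic method has a uniform residual guarantee. Tseng's method and the
reflected--forward--backward method fail for every $\kappa>0$.
\end{abstract}

\section{Result}
Throughout, $A$ is a maximally monotone operator on a real Hilbert space
$\mathcal H$, the map $B\colon\dom A\to\mathcal H$ is monotone, and
$\zer(A+B)\neq\varnothing$. Starting from $x_0,x_{-1}\in\dom A$, the
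\emph{forward-reflected-backward} (FRB) iteration is
\begin{equation}\label{eq:frb}
x_{k+1}=J_{\lambda A}\bigl(x_k-2\lambda B(x_k)+\lambda B(x_{k-1})\bigr).
\end{equation}
For $L$-Lipschitz $B$, Malitsky and Tam \cite{MT} proved weak convergence
when $\lambda<\tfrac1{2L}$. Shehu \cite{S} showed that this range cannot be
enlarged. He computed the threshold $1/\sqrt{(1+\gamma)(3-\gamma)}$ for the
pair $A=\gamma J$, $B=J$, where $J$ is the rotation of $\R^2$ by $\pi/2$ and
$0\le\gamma<3$. For $\gamma\ge3$ he found that every step size works.

In that last range, the size of $B$ relative to $A$ decides convergence and
the Lipschitz constant of $B$ plays no role. Is this peculiar to commuting
planar matrices, or can the Lipschitz hypothesis of \cite{MT} be replaced by a
bound relative to $A$? We consider the bound
\begin{equation}\label{eq:kato}
\|B(x)-B(x')\|\le L\|x-x'\|+\kappa\|u-u'\|
\qquad\text{for all }(x,u),(x',u')\in\gra A ,
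\end{equation}
and write $\mathcal K(L,\kappa)$ for the class of pairs $(A,B)$ as above, on
any $\mathcal H$, that satisfy it. For linear operators and $\kappa<1$,
\eqref{eq:kato} is the hypothesis of the Kato--Rellich perturbation theorem
\cite[Chapter~V, \S4]{K}; see \cite{CP} for related nonlinear perturbation
results. Linesearch and adaptive versions of FRB \cite{MT,MR,OTL} weaken the
Lipschitz hypothesis but still need a continuous $B$. Condition
\eqref{eq:kato} does not imply continuity, and our step size is fixed.

\begin{theorem}[sharp step size under a relative bound]\label{thm:main}
Let $L>0$, $\kappa\ge0$ and $\lambda>0$. The iterates of \eqref{eq:frb}
converge weakly to a zero of $A+B$, for every $(A,B)\in\mathcal K(L,\kappa)$
and all initial points, if and only if
\begin{equation}\label{eq:sharp}
\kappa<\frac13\qquad\text{and}\qquad
\lambda<\frac{\sqrt{(1+\kappa)(1-3\kappa)}}{2L}.
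\end{equation}
In particular, if $(A,B)\in\mathcal K(0,\kappa)$ with $\kappa<\frac13$, they
converge weakly for every $\lambda>0$.
\end{theorem}

\begin{proof}
Put $\ell=\lambda L$, $\rho=\sqrt{\ell^2+\kappa^2}$ and $\sigma=2\rho+\kappa$.
Since $(1-\kappa)^2-4\kappa^2=(1+\kappa)(1-3\kappa)$, condition
\eqref{eq:sharp} is equivalent to $\sigma<1$. Steps 1--3 assume $\sigma<1$ and
are valid also for $L=0$.

\emph{Step 1: if $\rho<1$, then $A+B$ is maximally monotone.} This is the
classical contraction argument. Let $x=J_{\lambda A}y$ and $x'=J_{\lambda A}y'$,
and put $a=y-x\in\lambda Ax$ and $a'=y'-x'\in\lambda Ax'$. By \eqref{eq:kato},
Cauchy--Schwarz and the monotonicity of $A$,
\[
\lambda\|B(x)-B(x')\|\le\rho\bigl(\|x-x'\|^2+\|a-a'\|^2\bigr)^{1/2}
\le\rho\|y-y'\| .
\]
For each $z$, the map $y\mapsto z-\lambda B(J_{\lambda A}y)$ therefore has a
fixed point. Hence $I+\lambda(A+B)$ is onto, and Minty's theorem \cite{BC}
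applies.

\emph{Step 2: square summability.} Define
\[
b_k=\lambda B(x_k),\qquad q_k=b_k-b_{k-1},\qquad z_k=x_k-q_k,
\]
so that \eqref{eq:frb} reads $x_{k+1}=J_{\lambda A}(z_k-b_k)$. For $k\ge1$ set
\begin{equation}\label{eq:notation}
v_k=x_k-z_{k-1},\qquad a_k=-v_k-b_{k-1}\in\lambda Ax_k,\qquad
f_k=a_k+b_k=q_k-v_k .
\end{equation}
Fix $x_\star\in\zer(A+B)$ and let $Z_k=\|z_k-x_\star\|^2$. We have
$\inner{f_k}{x_k-x_\star}\ge0$ because $f_k\in\lambda(A+B)x_k$. Expanding
$Z_k=\|x_k-x_\star-q_k\|^2$ and $Z_{k-1}=\|x_k-x_\star-v_k\|^2$ gives
\begin{equation}\label{eq:fejer}
Z_k\le Z_{k-1}+\|q_k\|^2-\|v_k\|^2 .
\end{equation}
This is a rearrangement of the energy inequality of \cite{MT}. It remains to
compare $q_k$ with $v_k$ without a Lipschitz constant. For $k\ge1$,
\[
x_{k+1}-x_k=v_{k+1}-q_k,\qquad a_{k+1}-a_k=v_k-(v_{k+1}+q_k).
\]
These increments contain the difference and the sum of the same two vectors.
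So \eqref{eq:kato}, Cauchy--Schwarz and the parallelogram law yield
\begin{align*}
\|q_{k+1}\|&\le\ell\|v_{k+1}-q_k\|+\kappa\|v_{k+1}+q_k\|+\kappa\|v_k\|\\
&\le2\rho\Bigl(\frac{\|v_{k+1}\|^2+\|q_k\|^2}{2}\Bigr)^{1/2}+\kappa\|v_k\| .
\end{align*}
Cauchy--Schwarz with weights $2\rho$ and $\kappa$ then gives
\begin{equation}\label{eq:gain}
\|q_{k+1}\|^2\le\sigma\bigl(\rho\|v_{k+1}\|^2+\rho\|q_k\|^2+\kappa\|v_k\|^2\bigr).
\end{equation}
Let $Q_n=\sum_{k=1}^n\|q_k\|^2$ and $V_n=\sum_{k=1}^n\|v_k\|^2$. Summing
\eqref{eq:fejer} gives $V_n\le Q_n+Z_0$. Summing \eqref{eq:gain} over
$1\le k<n$ gives
\[
Q_n\le\|q_1\|^2+\sigma\bigl((\rho+\kappa)V_n+\rho Q_n\bigr)
\le\|q_1\|^2+\sigma^2(Q_n+Z_0).
\]
As $\sigma<1$, the sequences $(q_k)$, $(v_k)$ and $(f_k)$ are square summable.

\emph{Step 3: weak convergence.} By \eqref{eq:fejer}, the increments of $Z_k$
are bounded above by a summable sequence, so $Z_k$ converges. Since $v_k\to0$,
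the distance $\|x_k-x_\star\|$ converges for every $x_\star\in\zer(A+B)$. By
Step~1, the graph of $A+B$ is sequentially weak--strong closed. Since
$f_k\to0$, every weak cluster point of $(x_k)$ is a zero of $A+B$. Opial's
lemma \cite{BC} gives weak convergence.

\emph{Step 4: necessity.} We use the boundary orbits of \cite{S}. Take
$\mathcal H=\CC$, $\lambda A=i\gamma$ and $\lambda B=i\beta$, where
$\gamma\ge0$, $\beta>0$ and
\begin{equation}\label{eq:hyperbola}
(\beta+\gamma)(3\beta-\gamma)=4\beta^2-(\beta-\gamma)^2=1 .
\end{equation}
The only zero of $A+B$ is $0$. By \eqref{eq:hyperbola}, the number
$\zeta=(\beta-\gamma-i)/(2\beta)$ has modulus one and satisfies
$(1+i\gamma)\zeta=1-2i\beta+i\beta\bar\zeta$. Thus $x_k=\zeta^k$ solves
\eqref{eq:frb} and does not tend to $0$. Now choose
\[
\beta=\frac{\rho}{2\ell},\qquad\gamma=\frac{\rho+2\kappa}{2\ell}.
\]
Then \eqref{eq:hyperbola} holds because $\rho^2-\kappa^2=\ell^2$. Condition
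\eqref{eq:kato} is $\beta\le\ell+\kappa\gamma$, that is,
$\rho\le2\rho^2+\kappa\rho$. It holds whenever $\sigma\ge1$.
\end{proof}

An unbounded operator usually satisfies \eqref{eq:kato} for many pairs
$(L,\kappa)$, for instance through an interpolation inequality. The lower
envelope of these bounds is a concave function, and the threshold can be
computed for every such function.

\begin{theorem}[exact threshold for a concave profile]\label{thm:profile}
Let $\varphi\colon[0,\infty)\to[0,\infty)$ be continuous and concave, with
$\lim_{t\to\infty}\varphi(t)/t<\frac13$. Consider the pairs $(A,B)$ such that
\begin{equation}\label{eq:profile}
\frac{\|B(x)-B(x')\|}{\|x-x'\|}\le\varphi\Bigl(\frac{\|u-u'\|}{\|x-x'\|}\Bigr)
\qquad\text{for all }(x,u),(x',u')\in\gra A,\ x\ne x'.
\end{equation}
The iterates of \eqref{eq:frb} converge weakly to a zero, for all these pairs
and all initial points, if and only if
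\[
\lambda<\lambda_\varphi:=
\Bigl(\max_{t\ge0}\,(\varphi(t)+t)(3\varphi(t)-t)\Bigr)^{-1/2}\in(0,+\infty].
\]
\end{theorem}

\begin{proof}
The function being maximized is continuous, nonnegative at $0$, and tends to
$-\infty$. So the maximum exists and is nonnegative. For $t\ge0$, the map
$s\mapsto\lambda^2(s+t)(3s-t)$ increases on $[0,\infty)$ and equals $1$ at
\[
\psi(t)=\tfrac13\bigl(\sqrt{4t^2+3\lambda^{-2}}-t\bigr).
\]
The function $\psi$ is positive and convex on $\R$, and $\psi(t)/t\to\frac13$
as $t\to\infty$.

If $\lambda\ge\lambda_\varphi$, then $\psi(t)\le\varphi(t)$ for some $t\ge0$.
The pair $A=tJ$, $B=\psi(t)J$ satisfies \eqref{eq:profile}, and Step~4 above
provides an orbit on the unit circle.

If $\lambda<\lambda_\varphi$, then $\varphi<\psi$ on $[0,\infty)$. Comparing
slopes at infinity, we get $\varphi\le c\psi$ for some $c\in(0,1)$. Separate the
hypograph of $\varphi/c$ from the strict epigraph of $\psi$. The separating line
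is not vertical, since $\psi$ is finite on $\R$. Hence there are $L,\kappa$ with
\[
\varphi(t)/c\le L+\kappa t\le\psi(t)\qquad(t\ge0),
\]
and $L,\kappa\ge0$ because $\varphi\ge0$. The right inequality says that
$\inner{\xi}{\eta}\le\|\eta\|$ for
$\xi=(\sqrt3\lambda L,\frac{1+3\kappa}2)$ and all $\eta=(\sqrt3/\lambda,2t)$.
The directions of these $\eta$ are dense in the positive quadrant, so
$\|\xi\|\le1$. This is $4\lambda^2L^2\le(1+\kappa)(1-3\kappa)$, or equivalently
$2\sqrt{\lambda^2L^2+\kappa^2}+\kappa\le1$. Every pair satisfying
\eqref{eq:profile} lies in $\mathcal K(cL,c\kappa)$. For this class
$\sigma\le c<1$, so Steps 1--3 apply.
\end{proof}

For example, $\varphi\equiv L$ gives $\lambda_\varphi=\frac1{2L}$, and
$\varphi(t)=M\sqrt t$ gives
$\lambda_\varphi=M^{-2}\sqrt{32/(207+33\sqrt{33})}\approx0.284\,M^{-2}$.

\begin{remark}[landscape]\label{rem:landscape}
(i) \emph{Two standard alternatives to FRB tolerate no $\kappa>0$.} Fix
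$\kappa,\lambda>0$. The reflected--forward--backward method \cite{CV} is
$x_{k+1}=J_{\lambda A}(x_k-\lambda B(2x_k-x_{k-1}))$. On $\R$, take $A(x)=x^m$
and $B=\kappa A$, with $m\ge3$ odd and $3^m\kappa>1$. The method has the cycle
$x_k=(-1)^kt$, where $\lambda(3^m\kappa-1)t^{m-1}=2$. If $\kappa<\frac13$, FRB
solves this same problem with every step size, although the two methods agree
on affine $B$. Tseng's method \cite{T} is $y=J_{\lambda A}(x-\lambda B(x))$,
$x^+=y+\lambda B(x)-\lambda B(y)$. For $\lambda A=aI$ and $B=\kappa A$, it
multiplies $x$ by $(1-\kappa a+\kappa(1+\kappa)a^2)/(1+a)$, which exceeds $1$
for large $a$. Both examples lie in $\mathcal K(0,\kappa)$.

(ii) \emph{An unbounded example.} Regard $L^2(\R^3;\CC^4)$ as a real Hilbert
space. Let $A=iD$, where $D$ is the free Dirac operator with domain $H^1$, and
let $B(x)=iVx+Wg(x)-y$. Here $y\in L^2$, and $g\colon\CC^4\to\CC^4$ is monotone
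and $1$-Lipschitz with $g(0)=0$. The potentials $V$ and $W\ge0$ are real, with
$|V(\xi)|+W(\xi)\le L+\nu/|\xi|$. Hardy's inequality
$\|x/|\xi|\|\le2\|\nabla x\|\le2\|Dx\|$ gives \eqref{eq:kato} with
$\kappa=2\nu$. So Theorem~\ref{thm:main} applies for $\nu<\frac16$ whenever a
solution exists, with the Coulomb singularity treated by forward steps.

(iii) \emph{Earlier occurrences of $\frac13$.} The closest results we know
concern implicit--explicit time stepping. Akrivis, Crouzeix and Makridakis
\cite{ACM} and Akrivis \cite{A} treat parabolic equations with a linear,
self-adjoint, positive definite implicit part. They bound the explicit part
relative to it in energy norms, and their constant for the two-step backward
difference scheme is $\frac13$. Scalar stability regions are studied in
\cite{FHV}. In Theorem~\ref{thm:main}, $A$ may be nonlinear, set-valued or
skew, and no coercivity is available to absorb $B$. The conclusion also
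concerns the limit $k\to\infty$ at a fixed step, with the exact trade-off
between $\lambda L$ and $\kappa$.
\end{remark}

\section{The phase diagram}

By Step~1, applied with a small $\lambda$, the sum $A+B$ is maximally monotone
for every $\kappa<1$. Yet no step size makes FRB converge on all of
$\mathcal K(L,\kappa)$ when $L>0$ and $\kappa\ge\frac13$. Relaxation closes this
gap. For $\tau\in(0,1]$, $x_0\in\dom A$ and $z_0\in\mathcal H$, consider
\begin{equation}\label{eq:relax}
\begin{aligned}
x_{k+1}&=J_{\lambda A}\bigl(z_k-\lambda B(x_k)\bigr),\\
z_{k+1}&=(1-\tau)z_k+\tau\bigl(x_{k+1}-\lambda B(x_{k+1})+\lambda B(x_k)\bigr).
\end{aligned}
\end{equation}
This is the past forward-backward-forward scheme, studied for Lipschitz $B$ in
\cite[Section~5]{TN}. Each iteration uses one resolvent and one new value of
$B$. The choice $\tau=1$, $z_0=x_0-\lambda B(x_0)+\lambda B(x_{-1})$ gives
\eqref{eq:frb}. The scheme also produces the residuals
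\[
w_k=\lambda^{-1}(z_{k-1}-x_k)+B(x_k)-B(x_{k-1})\in(A+B)x_k\qquad(k\ge1).
\]

\begin{theorem}[phase diagram]\label{thm:phase}
Let $L,\lambda>0$, $\kappa\ge0$ and $\tau\in(0,1]$, and set
\[
\sigma=\frac{2\sqrt{\lambda^2L^2+\kappa^2}+\tau\kappa}{2-\tau}.
\]
\begin{enumerate}
\item[(a)] If $\sigma<1$, then for every $(A,B)\in\mathcal K(L,\kappa)$ the
iterates $x_k$ of \eqref{eq:relax} converge weakly to a zero of $A+B$. If
moreover $z_0=x_0+(1-\tau)\lambda w_0$ with $w_0\in(A+B)x_0$, then for every
zero $x_\star$,
\begin{equation}\label{eq:rate}
\sum_{k\ge0}\|w_k\|^2\le\Bigl(\frac2\tau+\frac2{1-\sigma}\Bigr)
\Bigl\|\frac{x_0-x_\star}{\lambda}+w_0\Bigr\|^2 .
\end{equation}
\item[(b)] If $\sigma\ge1$, some pair of multiples of $J$ in
$\mathcal K(L,\kappa)$ has an orbit that does not converge. If $\sigma>1$, some
such pair has an orbit that grows geometrically.
\end{enumerate}
\end{theorem}

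\begin{proof}
Keep $\ell$ and $\rho$ as before, and put $h=1-\tau/2\in[\frac12,1)$. Then
$\sigma=(\rho+(1-h)\kappa)/h$.

(a) We may assume $\kappa>0$. The case $\kappa=0$ follows by enlarging $\kappa$
slightly, and then letting $\kappa\downarrow0$ in \eqref{eq:rate}.

\emph{Constants.} Let
$(\bar\ell,\bar\kappa,\bar\rho)=(\ell,\kappa,\rho)/\sigma$. Then
$\bar\rho+(1-h)\bar\kappa=h$, so $0<\bar\kappa<\bar\rho<1$ and
$h=(\bar\rho+\bar\kappa)/(1+\bar\kappa)$. Define
\[
\theta=\frac{\bar\kappa}{1+\bar\kappa-\bar\rho}>0,\qquad
\omega=1-(2-h)\theta .
\]
Substituting these values and using $\bar\ell^2=\bar\rho^2-\bar\kappa^2$, we
obtain
\begin{equation}\label{eq:const}
\omega=\frac{1-h}{1+\bar\kappa-\bar\rho}\ge\frac\tau2,\qquad
h-\theta=\bar\rho\,\omega>0,\qquad
\frac{\bar\ell^2}{h}+\frac{\bar\kappa^2}{\theta}=\bar\rho .
\end{equation}

\emph{Energy inequality.} Let $b_k=\lambda B(x_k)$. For $k\ge1$, let
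$q_k=b_k-b_{k-1}$ and define $v_k,a_k,f_k$ by \eqref{eq:notation}, with $z_k$
now taken from \eqref{eq:relax}. For $k=0$, choose $w_0\in(A+B)x_0$ and put
\[
f_0=\lambda w_0,\quad a_0=f_0-b_0,\quad z_{-1}=z_0+\tau f_0,\quad
v_0=x_0-z_{-1},\quad q_0=v_0+f_0 .
\]
For all $k\ge0$ we then have $a_k\in\lambda Ax_k$, $f_k=\lambda w_k$ and
\begin{equation}\label{eq:rel}
z_k=z_{k-1}-\tau f_k,\qquad v_k=x_k-z_{k-1}=q_k-f_k .
\end{equation}
Let $Z_k=\|z_k-x_\star\|^2$. From \eqref{eq:rel} and
$\inner{f_k}{x_k-x_\star}\ge0$,
\begin{equation}\label{eq:fejer2}
Z_{k-1}-Z_k\ge\tau D_k,\qquad
D_k:=2h\|f_k\|^2-2\inner{f_k}{q_k}\ge h\|f_k\|^2-h^{-1}\|q_k\|^2 .
\end{equation}

\emph{An identity.} Fix $k\ge0$ and write $d=x_{k+1}-x_k$, $p=a_{k+1}-a_k$,
$q=q_k$ and $u=d+p+q$. We have $v_{k+1}=-p-f_k$ by \eqref{eq:notation}, and
$d=v_{k+1}-v_k-\tau f_k$ by \eqref{eq:rel}. Hence $u=-\tau f_k$, and
\begin{align*}
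\tau^2D_k&=2h\|u\|^2+2\tau\inner uq,\\
\tau\bigl(\|v_{k+1}\|^2-\|v_k\|^2\bigr)
&=\tau\bigl(\|p\|^2-\|q\|^2\bigr)-2\inner u{p+q}.
\end{align*}
It follows that
\begin{multline}\label{eq:identity}
(h-\tfrac\theta2)\tau^2D_k+(h-\theta)\tau\bigl(\|v_{k+1}\|^2-\|v_k\|^2\bigr)
+\omega\|q\|^2\\
=\|q+hd+\theta p\|^2
+(h-\theta)\bigl(h\|d\|^2+\theta\|p\|^2+2(1-\tau)\inner dp\bigr).
\end{multline}
Indeed, with $\tau=2-2h$, both sides have the following coefficients:
\[
\begin{array}{c|c|c|c|c|c}
\|d\|^2&\|p\|^2&\|q\|^2&\inner dp&\inner dq&\inner pq\\ \hline
h(2h-\theta)&h\theta&1&2h(2h-\theta)-2(h-\theta)&2h&2\theta
\end{array}
\]
Since $A$ is monotone and $\tau\le1$, the right side of \eqref{eq:identity} is at
least
\[
W_k:=(h-\theta)\bigl(h\|d\|^2+\theta\|p\|^2\bigr).
\]
On the other hand, \eqref{eq:kato} gives
$\|q_{k+1}\|\le\sigma(\bar\ell\|d\|+\bar\kappa\|p\|)$. By Cauchy--Schwarz and
\eqref{eq:const},
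\begin{equation}\label{eq:qW}
\omega\|q_{k+1}\|^2
\le\omega\sigma^2\bar\rho\,\bigl(h\|d\|^2+\theta\|p\|^2\bigr)=\sigma^2W_k .
\end{equation}

\emph{Lyapunov function.} Set
\[
E_k=(h-\tfrac\theta2)\tau Z_{k-1}-(h-\theta)\tau\|v_k\|^2+\omega\|q_k\|^2 .
\]
Combining \eqref{eq:fejer2}, \eqref{eq:identity} and \eqref{eq:qW} gives
$E_k-E_{k+1}\ge(1-\sigma^2)W_k$. To bound $E_k$ from below, note that
\[
Y_k:=Z_{k-1}-\|v_k\|^2+\|q_k\|^2
=\|x_k-x_\star-q_k\|^2+2\inner{f_k}{x_k-x_\star}\ge0 .
\]
By \eqref{eq:const},
\[
E_k=\tfrac12\theta\tau Z_{k-1}+(h-\theta)\tau Y_k
+\omega(1-\bar\rho\tau)\|q_k\|^2\ge0 .
\]
Therefore $\sum_kW_k\le E_0/(1-\sigma^2)$. Now \eqref{eq:qW} and
\eqref{eq:fejer2} give
\begin{equation}\label{eq:sums}
\sum_{k\ge1}\|q_k\|^2\le\frac{\sigma^2E_0}{\omega(1-\sigma^2)},\qquad
h\sum_{k\ge0}\|f_k\|^2\le\frac{Z_{-1}}\tau+\frac1h\sum_{k\ge0}\|q_k\|^2 .
\end{equation}
Thus $(q_k)$, $(f_k)$ and $(v_k)$ are square summable. Since $\rho<1$, Steps 1
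and 3 of the proof of Theorem~\ref{thm:main} apply, with \eqref{eq:fejer2} in
place of \eqref{eq:fejer}. This proves weak convergence.

The stated choice of $z_0$ means that $q_0=0$ and $z_{-1}=x_0+\lambda w_0$.
Then $E_0\le h\tau Z_{-1}\le2h\omega Z_{-1}$. As $2\sigma^2\le1+\sigma$, the
first sum in \eqref{eq:sums} is at most $hZ_{-1}/(1-\sigma)$. The second
inequality in \eqref{eq:sums} and $h\ge\frac12$ now give \eqref{eq:rate}.

(b) Put $F=(\rho+\kappa)/\ell$, so that $F+F^{-1}=2\rho/\ell$. On $\CC$, take
$\lambda B=i\beta$ and $\lambda A=i\gamma$, with $0<\beta<F$ and
$\gamma=F-\beta$. This pair lies in $\mathcal K(L,\kappa)$ if and only if
\begin{equation}\label{eq:adm}
(1+\kappa)\beta\le\ell+\kappa F=\rho(\rho+\kappa)/\ell .
\end{equation}
The value $\beta_0=h\rho/\ell\in(0,F)$ satisfies \eqref{eq:adm} when
$\sigma\ge1$, and satisfies it strictly when $\sigma>1$. The sequences
$x_k=\zeta^k$ and $z_k=((1+i\gamma)\zeta+i\beta)\zeta^k$ solve \eqref{eq:relax}
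provided that
\[
\bigl((1+i\gamma)\zeta+i\beta\bigr)(\zeta-1)+i\tau F\zeta=0 .
\]
Substituting $\zeta=(s+1)/(s-1)$ and dividing by $(\zeta-1)^2$ turns this into
\[
G(s):=\tfrac12(1+iF)(s+1)+\tfrac i4\tau F(s^2-1)=i\beta .
\]
We have $G(i/F)=\frac i2h(F+F^{-1})=i\beta_0$. Since $i/F$ is imaginary, the
corresponding $\zeta$ satisfies $|\zeta|=1$ and $\zeta\ne1$. So $\zeta^k$ does
not converge.

Moreover $G'(i/F)=\frac12(1-\tau+iF)\ne0$. The solution therefore continues to a
smooth branch $s(\beta)$ near $\beta_0$, with
\[
\operatorname{Re}s'(\beta_0)=\frac{2F}{(1-\tau)^2+F^2}>0 .
\]
If $\sigma>1$, every $\beta$ slightly above $\beta_0$ satisfies \eqref{eq:adm}
and has $\operatorname{Re}s(\beta)>0$, that is, $|\zeta|>1$.
\end{proof}

As $\tau\downarrow0$, the region $\sigma<1$ increases to the quarter disc
$\lambda^2L^2+\kappa^2<1$. The remaining restriction $\kappa<1$ applies to
every deterministic method that accesses $B$ by evaluations.

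\begin{theorem}[the threshold for all methods]\label{thm:barrier}
\leavevmode
\begin{enumerate}
\item[(a)] Let $L>0$, $0\le\kappa<1$ and $(A,B)\in\mathcal K(L,\kappa)$. Run
\eqref{eq:relax} with $\lambda=\sqrt{1-\kappa}/(2L)$, $\tau=(1-\kappa)/4$ and
$z_0=x_0+(1-\tau)\lambda w_0$, where $w_0\in(A+B)x_0$. For every zero
$x_\star$, after $N$ evaluations of $B$,
\[
\min_{0\le k<N}\|w_k\|\le\frac1{\sqrt N}
\Bigl(\frac{8L\|x_0-x_\star\|}{1-\kappa}+\frac{4\|w_0\|}{\sqrt{1-\kappa}}\Bigr).
\]
\item[(b)] For all $N\ge1$ and $\varepsilon\in(0,1)$, there is a skew linear
operator $A$ on $\R^{4N+6}$ with the following property. Take any deterministic
method that knows $A$, evaluates $B$ at $N$ points, and outputs a point
$\hat x$. Then there is an affine $B$ with $(A,B)\in\mathcal K(0,1)$ such that
$A+B$ has a unique zero $x_\star$ and
\[
\|x_\star\|\le1,\qquad\|(A+B)(0)\|=1,\qquad\|(A+B)(\hat x)\|\ge1-\varepsilon .
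\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $4\rho^2=4\kappa^2+1-\kappa\le(1+\kappa)^2$. Hence
\[
(2-\tau)(1-\sigma)=2-2\rho-\tau(1+\kappa)\ge\tfrac12(1-\kappa),
\]
and $1-\sigma\ge(1-\kappa)/4$. The first factor on the right of \eqref{eq:rate}
is therefore at most $16/(1-\kappa)$, and the claim follows.

(b) We use the resisting-oracle technique of Nemirovsky and Yudin \cite{NY}.
Identify $\R^{4N+6}$ with $\CC^{2N+3}$. Write $(\cdot\,|\,\cdot)$ for the
complex inner product, linear in the first argument; orthogonality below refers
to this product. Let $n=N+2$, choose $t\in(0,1)$ with
$\sqrt{1-t^2}\ge1-\varepsilon$, and set
\[
\Gamma=\Bigl(\sum_{j=1}^nt^{-j}\Bigr)^2,\qquad A=2i\Gamma I .
\]
Given orthonormal vectors $e_1,\dots,e_n$, define
\[
Sx=\sum_{j=1}^{n-1}(x\,|\,e_j)\,e_{j+1},\qquad P=(S-tI)(S-tI)^*,\qquad
B(x)=i\Gamma(P-2I)x+e_1 .
\]
The operator $P$ is Hermitian, so the linear part of $B$ is skew and $B$ is
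monotone. Since $0\le P\le4I$,
\[
\|B(x)-B(x')\|\le2\Gamma\|x-x'\|=\|Ax-Ax'\| .
\]
Since $S^n=0$ and $\|S\|\le1$, the Neumann series gives $\|P^{-1}\|\le\Gamma$.
Hence $(A+B)(x)=i\Gamma Px+e_1$ has a unique zero, of norm at most $1$. Also
$\|(A+B)(0)\|=1$.

We choose the vectors $e_j$ while the method runs. Fix a unit vector $e_1$. Let
$y_1,\dots,y_N$ be the query points, and let $y_{N+1}=\hat x$. When $y_m$ is
announced, choose a unit vector $e_{m+1}$ orthogonal to $e_1,\dots,e_m$ and to
$y_1,\dots,y_m$. This is possible because $2m<2N+3$. The rule ensures that
$y_m\perp e_j$ for all $j>m$. Consequently $Sy_m$, $S^*y_m$ and $SS^*y_m$, and
hence $B(y_m)$, are determined by $y_m$ and $e_1,\dots,e_{m+1}$. Each query can
thus be answered at once, and all answers agree with the final operator $B$.

Let $g=\sum_{j=1}^nt^{j-1}e_j$. Then $(S-tI)^*g=-t^ne_n$, so
$Pg=t^{n+1}e_n$, which is orthogonal to $\hat x$. Therefore
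\[
\bigl((A+B)(\hat x)\,\big|\,g\bigr)=i\Gamma(\hat x\,|\,Pg)+(e_1\,|\,g)=1 ,
\]
and $\|(A+B)(\hat x)\|\ge1/\|g\|\ge\sqrt{1-t^2}\ge1-\varepsilon$.
\end{proof}

\begin{remark}\label{rem:diag}
(i) For fixed $\tau$ and $L>0$, an admissible step size exists exactly when
$\kappa<(2-\tau)/(2+\tau)$. Shrinking $\lambda$ therefore cannot replace
relaxation. In Remark~\ref{rem:landscape}(ii), relaxation extends the range from
$\nu<\frac16$ to $\nu<\frac12$. At $\kappa=0$, Theorem~\ref{thm:phase} gives
$\lambda<(2-\tau)/(2L)$, the range obtained in \cite[Section~4]{MT} for a
different relaxation of FRB.

(ii) The convergence proofs use the monotonicity of $A$ and of $A+B$, but not
that of $B$. All the counterexamples have monotone $B$. So the thresholds are
unchanged if only $A+B$ is assumed monotone, with $A$ maximally monotone.

(iii) Theorem~\ref{thm:barrier} shows that a residual bound which tends to zero
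with $N$, and otherwise depends only on $L$, $\kappa$, the initial distance and
the initial residual, is attainable by a deterministic method if and only if
$\kappa<1$. Part (b) does not exclude convergence on individual problems with
$\kappa\ge1$, and we do not claim that the order $N^{-1/2}$ in part (a) is
optimal.
\end{remark}

\end{document}
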